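# Without Nominal Exponential Stability, a Uniform Zoom Quantizer Is Worth One Bit per Sample in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koudohode and Bekiaris-Liberis (2025) stabilize globally Lipschitz systems with input delay through a sufficiently fine, origin-centered zoom quantizer. They assume that the nominal closed loop is globally exponentially stable, and they propose to relax this assumption. We determine the cost of replacing it by input-to-state stability. Let $H$ be the sum of the positive real parts of the eigenvalues of the linearized plant. Suppose that a uniform zoom quantizer is read, after a finite transient, at most once every $h$ time units. If $Hh>\ln2$, there is a real-analytic planar plant in the class that no controller stabilizes, even locally, however many levels the quantizer has. If $Hh<\ln 2$, three levels per coordinate suffice to stabilize every plant in the class globally, for every delay. Under exponential stability, by contrast, every $h$ is feasible with enough levels. The planar plant also defeats all causal controllers that measure continuously with an arbitrarily small, adversarial relative error. A second plant defeats all finite-valued input quantizers whose zoom has a dwell time.

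## 1. Introduction

Predictor feedback compensates an arbitrarily long input delay in a nonlinear system when the state is measured exactly (Krstic, 2010). A digital sensor, however, has finite range and precision. The usual remedy, due to Brockett and Liberzon (2000), is to rescale, or zoom, a fixed quantizer about the origin as the state converges. Theorems of this type require a large enough ratio of range to error. It is natural to ask whether a large enough ratio always exists.

Zooming was extended to nonlinear systems by Liberzon (2003) and Kameneva and Nešić (2010), under conditions that tie the nonlinear gains to the quantizer's range. Koudohode and Bekiaris-Liberis combined it with predictor feedback, first for linear systems (2024) and then for globally Lipschitz systems (2025). The latter paper, cited below as [KB], assumes a globally exponentially stable nominal loop and names the removal of this assumption as ongoing work. Exponential stability is unnecessary when the quantizer can be re-centered at a moving estimate (De Persis and Isidori, 2004; Liberzon and Hespanha, 2005; De Persis, 2007, for feedforward systems with delay). Quantizers shaped to homogeneous plants are designed by Zhou et al. (2026). On the negative side, Freeman (1995) showed that small sensor errors can defeat global stabilization by memoryless feedback. The data-rate theorem (Tatikonda and Mitter, 2004; Nair et al., 2004) requires $Hh\le\ln K$ of a quantizer with $K$ values, which is no restriction once $K$ is large. We know of no earlier bound on the sampling period that persists as a uniform zoom quantizer is refined.

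We prove such a bound and show that it is sharp. We keep the Lipschitz hypotheses of [KB] and weaken exponential stability to input-to-state stability (ISS). For uniform quantizers, the worst-case threshold for the eventual sampling period is then
$$Hh=\ln 2,$$
independently of the number of levels and of the delay (Theorems 1 and 3). In our example, the state can reach the origin only by creeping along a ray. At any zoom, at most one cell boundary passes near such a state, so almost every reading answers a single yes-or-no question. The obstruction persists when nominal solutions decay like $e^{-t^\alpha}$, for any prescribed $\alpha<1$.

The controller in [KB] measures continuously, and its stability analysis uses only the range and error bounds of the quantizer. Theorem 2 shows that these bounds alone cannot give stability under ISS, at any resolution. Theorem 4 gives a counterexample for finite-valued input quantizers.

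Three of our tools are borrowed. The volume argument in Lemma 4 is the standard one for data-rate bounds (see also Colonius and Kawan, 2009). Treating a quantized reading as exact partial information goes back to Delchamps (1989). Lemma 6 adapts the Steiner potential of Liu, Paes Leme and Schneider (2020), with their Euclidean ball replaced by the dynamical ball of Bowen (1971).

Section 2 sets up the problem and the example. Section 3 proves the lower bounds, and Section 4 gives the matching design. Section 5 treats input quantization, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathcal B(x,r)$ is the closed ball. For $u\in L^\infty([0,D];\mathbb R)$ we set $\|(X,u)\|=|X|+\|u\|_\infty$. "Almost every" refers to Lebesgue measure.

## 2. Problem Formulation and a Planar Plant

### 2.1 Nonlinear Systems With Input Delay

Consider
$$\dot X(t)=f(X(t),U(t-D)),\tag{1}$$
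with $X\in\mathbb R^n$, scalar input $U$, and delay $D>0$. The actuator state is $u(x,t)=U(t+x-D)$, $x\in[0,D]$, with initial value $u_0\in L^\infty$. The first two assumptions below are those of [KB], and the third is the relaxation.

**Assumption 1.** The field $f$ is $C^1$, $f(0,0)=0$, and $|f(X,u)-f(X',u')|\le L|X-X'|+L|u-u'|$ everywhere.

**Assumption 2.** There is a $C^1$ function $\kappa$, with $\kappa(0)=0$ and global Lipschitz constant $\kappa_0$, such that $\dot X=f(X,\kappa(X))$ is globally exponentially stable.

**Assumption 3.** There is a $C^1$ function $\kappa$, with $\kappa(0)=0$ and global Lipschitz constant $\kappa_0$, such that $\dot X=f(X,\kappa(X)+w)$ is ISS with respect to $w$.

Assumptions 1 and 2 imply Assumption 3 (Khalil, 2002, Lemma 4.6). We set
$$A=\frac{\partial f}{\partial X}(0,0),\qquad H=\sum_{i=1}^n\max\{\operatorname{Re}\lambda_i(A),0\}.$$

### 2.2 Quantizers and Controllers

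A quantizer $q$ used at zoom $\mu>0$ returns $q(X/\mu)$. The *uniform quantizer* $q^N$, $N\ge1$, rounds each coordinate to the nearest integer in $[-N,N]$, with ties rounded away from zero.

A *sampled controller* takes readings $y_k=q(X(t_k)/\mu_k)$ at times $0\le t_1<t_2<\cdots\to\infty$. The values $t_1,\mu_1$ and the input on $[0,t_1)$ are fixed in advance. Thereafter $y_1,\dots,y_k$ determine, by arbitrary rules, $t_{k+1}$, $\mu_{k+1}$, and a bounded measurable input on $[t_k,t_{k+1})$. The controller has *eventual dwell time* $h$ if, along each solution, $t_{k+1}-t_k\ge h$ for all but finitely many $k$.

In our lower bounds the rules may depend on $u_0$. The controller then knows the actuator state exactly, so measuring that state would add nothing.

For a finite-valued $q$ and a unit vector $v$, define
$$m(q,v)=\min_{\varepsilon>0}\ \max_{s>0}\ \#\,q\big(s\,\mathcal B(v,\varepsilon)\big).\tag{2}$$
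Call a planar quantizer *polygonal* if its value is determined by which of finitely many inequalities $\langle c_j,X\rangle\ge d_j$ hold, the boundary lines being distinct.

**Remark 1.** Let $q$ be polygonal. Suppose that $v$ is parallel to none of its lines, and that no two of the lines meet on the ray $\{sv:s>0\}$. Then $m(q,v)\le2$.

Indeed, put $s_j=d_j/\langle c_j,v\rangle$. Line $j$ meets $s\mathcal B(v,\varepsilon)$ only if $|s_j/s-1|\le\varepsilon|c_j|/|\langle c_j,v\rangle|$. The positive $s_j$ are distinct, so for small $\varepsilon$ at most one line meets this ball, whatever $s$ is.

The hypothesis excludes only finitely many directions. The vertices of $q^N$ have half-integer coordinates, so $v=(1,\sqrt2)/\sqrt3$ gives $m(q^N,v)\le2$ for all $N$.

### 2.3 A Planar Plant

Fix $a>0$ and an orthonormal basis $v,v^\perp$, and write $X=zv+\xi v^\perp$. Here and in Section 3, $u$ abbreviates the plant input $U(t-D)$. The plant is
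$$\dot z=-\rho(|z|)^2z+g,\qquad \dot\xi=a\xi+u,\qquad g=\rho(r)\frac{\xi^2+u^2}{r},\tag{3}$$
where $r=\sqrt{z^2+\xi^2+u^2}$, and $g=0$ at $r=0$. The function $\rho$ is one of
$$\rho_*(r)=\frac r{\sqrt{1+r^2}},\qquad \rho_p(r)=\big(\ln(e+1/r)\big)^{-p},\quad 0<p\le1.$$
Each increases from $\rho(0)=0$ to $1$ and satisfies $r\rho'(r)\le\rho(r)$. The choice $\rho_*$ gives the real-analytic plant
$$\dot z=-\frac{z^3}{1+z^2}+\frac{\xi^2+u^2}{\sqrt{1+z^2+\xi^2+u^2}},\qquad \dot\xi=a\xi+u.\tag{4}$$

**Lemma 1.** *Plant (3) satisfies Assumptions 1 and 3 with $L=a+7$ and $\kappa=-(a+1)\xi$, and it has $H=a$. For $\rho=\rho_p$, every solution of the nominal loop is $O(e^{-t^\alpha})$ for each $0<\alpha<1/(1+2p)$.*

*Proof.* The derivative of $\rho(|z|)^2z$ lies in $[0,3\rho(|z|)^2]$, and $|\nabla g|\le r\rho'(r)+3\rho(r)\le4\rho(r)$. These bounds vanish where the formulas are singular. Hence $f$ is $C^1$, $L=a+7$ is admissible, and $A$ has eigenvalues $0$ and $a$.

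With $u=\kappa+w$ we have $\dot\xi=-\xi+w$ and
$$\tfrac{d}{dt}|z|\le-\rho(|z|)^2|z|+|\xi|+|u|.$$
This is a cascade of ISS systems, so it is ISS.

For $w=0$ the forcing is $O(e^{-t})$. Also $\rho_p(Ce^{-t^\alpha})^2\ge(t^\alpha+2)^{-2p}$ for $C\ge1$, and $2p\alpha<1-\alpha$. Thus $Ce^{-t^\alpha}$ is a supersolution after a time that does not depend on $C\ge1$. Taking $C$ large proves the last claim. ∎

## 3. Lower Bounds Under State Quantization

**Theorem 1.** *Consider plant (3) and a finite-valued quantizer $q$, and let $ah>\ln m(q,v)$. There is $r_0>0$ such that, for every $D$, every $u_0$, and every sampled controller with eventual dwell time $h$,*
$$\limsup_{t\to\infty}|X(t)|\ge r_0\tag{5}$$
*for almost every $X_0$ with $\langle X_0,v\rangle>0$.*

By Remark 1, if $ah>\ln2$, the single plant (4) with $v=(1,\sqrt2)/\sqrt3$ defeats every $q^N$. Any other polygonal quantizer is defeated by all but finitely many orientations of that plant.

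The next result concerns continuous measurement. A *causal controller* maps each piecewise continuous signal $Y$ to a locally bounded measurable input $U$, in such a way that $Y|_{[0,t)}$ determines $U|_{[0,t)}$.

**Theorem 2.** *Consider plant (3). There is $c\in(0,1)$, depending only on $a$, with the following property. Let $0<\varepsilon<1$ and $\rho(r_0)=c\varepsilon^2$, and fix $D$, $u_0$, and a causal controller. For almost every $X_0$ with $\langle X_0,v\rangle>0$, there is a measurement $Y$ for which the closed loop satisfies both (5) and $|Y(t)-X(t)|\le\varepsilon|X(t)|$ for all $t$.*

Both proofs use three lemmas about solutions of (3) under arbitrary locally bounded measurable inputs. Since $\dot z\ge-|z|$, a solution with $z(0)>0$ keeps $z>0$. For such a solution define
$$\omega=\frac{\sqrt{\xi^2+u^2}}{z},\qquad b=\rho(z)^2+\omega.$$
Call the solution *confined* if $z(0)>0$ and $\limsup|X(t)|<r_0$. Put $\beta=3\sqrt{\rho(r_0)}$.

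**Lemma 2.** *If $z(0)>0$, then*
$$|\dot z|\le bz,\qquad|\xi|\le bz,\qquad|\dot X|\le(a+2)bz,\qquad \operatorname{div}_Xf\ge a-3b.\tag{6}$$
*Every confined solution satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^Tb\,dt<\beta.\tag{7}$$

*Proof.* The first three bounds follow from $0\le g\le\omega z$ and $|\xi|,|u|\le\omega z$. The fourth follows from $(\rho(z)^2z)'\le3\rho(z)^2$ and
$$\frac{\partial g}{\partial z}=\frac{(\xi^2+u^2)z}{r^3}\big(r\rho'(r)-\rho(r)\big)\ge-\frac{\omega^2}{(1+\omega^2)^{3/2}}\ge-\omega.$$

Let $G=\omega^2/\sqrt{1+\omega^2}$ and $\Phi(z)=\int_1^z\frac{ds}{s\rho(s)}$. Since $g\ge\rho(z)zG$, we have $\frac d{dt}\Phi(z)\ge G-\rho(z)$. Along a confined solution $\Phi(z)$ is bounded above, so the upper time average of $G$ is at most $\rho(r_0)$.

The inequality $\omega^2\le G(1+\omega)$ gives $\omega\le G+\sqrt G$. By Jensen's inequality, the left side of (7) is at most $\rho(r_0)^2+\rho(r_0)+\sqrt{\rho(r_0)}<\beta$. ∎

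The next lemma shows that very little information is needed to follow a confined solution with fixed relative accuracy.

**Lemma 3.** *There are a finite set $\Gamma$ and a constant $C_1$, depending only on $a$, with the following property. For each $\varepsilon\in(0,1)$, there is a rule that assigns to every solution with $z(0)>0$ a point $Y_0\in\mathbb Q^2$, symbols $\sigma_1,\sigma_2,\ldots\in\Gamma\cup\{*\}$, and a piecewise continuous signal $Y$, such that:*

*(i) $|Y(t)-X(t)|\le\varepsilon z(t)$ for all $t$.*

*(ii) $Y_0,\sigma_1,\dots,\sigma_k$ are determined by $X$ and $u$ on $[0,k]$. The signal $Y$ on $[0,t]$ is determined by $Y_0$, the $\sigma_k$ with $k\le t$, and $u$ on $[0,t]$.*

*(iii) $\#\{k\le J:\sigma_k\ne*\}\le\frac{C_1}{\varepsilon}\int_0^Jb\,dt$ for every integer $J$.*

*Proof.* Let $\varepsilon_1=\varepsilon e^{-L-1}$, and let $\Gamma$ be a finite $(e^{-L-1}/12)$-net of the unit disc. We construct points $Y_k$ with $|Y_k-X(k)|\le\varepsilon_1z(k)$. On $[k,k+1)$, let $Y$ solve $\dot Y=f(Y,u)$ with $Y(k)=Y_k$. Gronwall's inequality and $z(t)\ge z(k)/e$ then give (i).

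Choose $Y_0\in\mathbb Q^2$ within $\varepsilon_1z(0)/2$ of $X(0)$. For $k\ge1$, if $|Y_{k-1}-X(k)|\le\varepsilon_1z(k)$, set $\sigma_k=*$ and $Y_k=Y_{k-1}$.

Otherwise call $k$ an update. Put $\zeta=\langle Y_{k-1},v\rangle$, which lies between $z(k-1)/2$ and $2z(k-1)$. Then
$$|Y(k^-)-X(k)|\le e^L\varepsilon_1z(k-1)\le\varepsilon\zeta,\qquad z(k)\ge\zeta/6.$$
We can therefore choose $\sigma_k\in\Gamma$ so that $Y_k=Y(k^-)+\varepsilon\zeta\sigma_k$ lies within $\varepsilon_1\zeta/12\le\varepsilon_1z(k)/2$ of $X(k)$. Making all choices by fixed rules gives (ii).

Let $k'<k$ be consecutive updates, counting $0$ as an update, and put $B=\int_{k'}^kb\,dt$. Since $Y_{k-1}=Y_{k'}$, (6) gives
$$\varepsilon_1z(k)<|Y_{k'}-X(k)|\le\big(\varepsilon_1/2+(a+2)B\big)e^Bz(k).$$
This forces $B>\varepsilon_1/(4(a+2))$. Hence (iii) holds with $C_1=4(a+2)e^{L+1}$. ∎

Put $\eta=C_1\beta/\varepsilon$ and suppose that $\eta\le1$. By (7) and (iii), along a confined solution at most $\eta J$ of $\sigma_1,\dots,\sigma_J$ differ from $*$, for all large $J$. The number of such strings is at most
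$$\sum_{i\le\eta J}\binom Ji(\#\Gamma)^i\le e^{\theta(\eta)J},\qquad\theta(\eta)=\eta\ln\frac{e\,\#\Gamma}{\eta}.\tag{8}$$
Note that $\theta(\eta)\to0$ as $\eta\to0$.

**Lemma 4.** *Let $a'<a-3\beta$. Suppose that a family of confined solutions is a countable union of subfamilies, each of which uses at most $e^{a'J}$ different plant inputs on $[0,J]$ for all large integers $J$. Then the initial states of the family form a null set.*

*Proof.* After a further countable subdivision, we may assume that all members of a subfamily satisfy $|X(J)|\le r_0$ and $\int_0^Jb\,dt\le\beta J$ for all $J\ge J_0$.

For a fixed input, the map $X_0\mapsto X(J)$ is a $C^1$ diffeomorphism. By Liouville's formula and (6), its Jacobian is at least $e^{(a-3\beta)J}$ at the initial states concerned. By change of variables, the initial states of the subfamily have outer measure at most $\pi r_0^2e^{(a'-a+3\beta)J}$. Let $J\to\infty$. ∎

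*Proof of Theorem 1.* Let $K$ be the number of values of $q$ and let $m=m(q,v)$. Choose $\varepsilon_0\in(0,1)$ attaining the minimum in (2). Apply Lemma 3 with $\varepsilon=\varepsilon_0/6$ to the confined closed-loop solutions. The signal $Y$ is used only for counting.

Call a reading at time $t$ *aligned* if
$$|\langle Y(t),v^\perp\rangle|\le4\varepsilon\zeta,\qquad\text{where }\zeta=\langle Y(t),v\rangle.$$
By (i), $z(t)\le2\zeta$. An aligned reading therefore has $X(t)\in\zeta\mathcal B(v,\varepsilon_0)$. Given $Y(t)$ and the zoom, it has at most $m$ possible values.

If the reading is not aligned, then $|\xi(t)|>\varepsilon z(t)$. Put $B=\int_t^{t+h}b$. At some point of $[t,t+h]$ we have $|\xi|/z\le B/h$, so (6) gives
$$\varepsilon<\frac{|\xi(t)|}{z(t)}\le\Big(\frac1h+a+2\Big)Be^B.$$
Thus $B\ge B_1$ for a constant $B_1(a,h,\varepsilon)>0$.

Apart from finitely many, the intervals $[t_k,t_k+h)$ are disjoint. By (7), each confined solution therefore has an integer $J_0$ such that, for every $J\ge J_0$, the interval $[0,J]$ contains

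- at most $(1/h+\beta)J$ readings,
- at most $\beta J/B_1$ readings that are not aligned,
- at most $\eta J$ symbols other than $*$.

Group the solutions by $(Y_0,J_0)$. Fix a group, an integer $J\ge J_0$, and the symbols $\sigma_1,\dots,\sigma_J$. The strings of readings that occur in $[0,J]$ form a tree.

A node of this tree determines the next reading time, the next zoom, and the input up to that time. If that time is at most $J$, then by (ii) the node also determines $Y$ at that time, and hence whether the reading is aligned. The node has at most $m$ children if the reading is aligned, and at most $K$ otherwise.

Give the outgoing edges weight $1/m$ or $1/K$ accordingly. The products of the weights along the root-to-leaf paths sum to at most one. There are thus at most $m^{(1/h+\beta)J}K^{\beta J/B_1}$ leaves, and each leaf determines the plant input on $[0,J]$. By (8), the group uses at most $e^{a'J}$ inputs, where
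$$a'=\theta(C_1\beta/\varepsilon)+\Big(\frac1h+\beta\Big)\ln m+\frac{\beta}{B_1}\ln K.$$

As $r_0\to0$ we have $\beta\to0$ and $a'\to(\ln m)/h<a$. Fix $r_0$ so that $\eta\le1$ and $a'<a-3\beta$. This choice does not involve $D$, $u_0$, or the controller. Lemma 4 completes the proof. ∎

*Proof of Theorem 2.* Use the signal $Y$ of Lemma 3 as the measurement. By (ii), the closed loop is defined step by step on intervals of length $D$. By (i), $|Y-X|\le\varepsilon|X|$. The same induction shows that $Y_0,\sigma_1,\dots,\sigma_J$ determine the plant input on $[0,J]$.

Here $\beta=3\sqrt c\,\varepsilon$ and $\eta=3C_1\sqrt c$. Choose $c$ so that $\eta\le1$ and $\theta(\eta)+9\sqrt c<a$. Group the confined solutions by $Y_0$ and by the integer from which the bound of $\eta J$ updates holds. Then (8) and Lemma 4 apply with $a'=\theta(\eta)$. ∎

**Remark 2.** The stability analysis in [KB] uses the following properties of the measurement $y$ of the full state $x=(X,u(\cdot,t))$:

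- P1: $\|x\|\le M\mu$ implies $\|y-x\|\le\Delta\mu$.
- P2: $\|x\|>M\mu$ implies $\|y\|>(M-\Delta)\mu$.
- P3: $\|x\|\le\hat M\mu$ implies $y=0$.

Let $\hat M<\Delta<M$, and take $0<\varepsilon\le\Delta/M$ with $(1+\varepsilon)\hat M\le(1-\varepsilon)\Delta$. Put $\tilde x=(Y,u(\cdot,t))$. Let a sensor report $0$ when $\|\tilde x\|\le(1+\varepsilon)\hat M\mu$, and $\tilde x$ otherwise. Because $\|\tilde x-x\|\le\varepsilon\|x\|$, this sensor obeys P1–P3 for every $\mu$.

Any control and zoom law that is well posed with this sensor is a causal controller driven by $Y$, so Theorem 2 applies to it. Hence no argument based on P1–P3 alone can replace Assumption 2 by Assumption 3, even for local stabilization. This sensor has memory, so the conclusion is not a statement about one fixed, known map $q$.

## 4. A Matching Predictor-Feedback Design

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $Hh<\ln2$. For every $D>0$ and $N\ge1$, there is a sampled controller for $q^N$, independent of $u_0$, such that*
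$$\|(X(t),u(\cdot,t))\|\le\bar\beta\big(\|(X_0,u_0)\|,t\big),\qquad t\ge0,\tag{9}$$
*for some $\bar\beta\in\mathcal{KL}$. Each gap between readings equals either $h$ or a constant $\tau=\tau(n,L)$. Along each solution, all but finitely many gaps equal $h$.*

Fix $n\ge2$, $N$, $D$, and $H>0$. By Theorems 1 and 3, the supremum of the eventual dwell times that are feasible for every plant satisfying Assumptions 1 and 3 is exactly $(\ln2)/H$. For $n>2$, the lower bound follows by appending to (4) decoupled stable modes started at zero.

The next statement is a sampled counterpart of the state-quantization theorem of [KB]. It confirms that this limit is caused by the loss of exponential stability.

**Proposition 1.** *Under Assumptions 1 and 2, for all $h,D>0$ and all sufficiently large $N$, a sampled controller for $q^N$ with all gaps equal to $h$ achieves (9).*

Both results use the same control law. Write $S_0=\|(X_0,u_0)\|$.

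*Zooming out.* As in [KB], keep $U=0$ initially, so that $|X(t)|\le e^{Lt}S_0$. Read at $t_k=D+(k-1)\tau$ with $\mu_k=e^{2Lt_k}$ until $y_k=0$, and then set $s_0=t_k+\tau$. We have $u(\cdot,s_0)=0$ and
$$|X(s_0)|\le R_*:=e^{L\tau}\sqrt n\,\mu_k/2.$$
Both $s_0$ and $R_*$ are bounded by nondecreasing functions of $S_0$.

*Zooming in.* Time is divided into blocks $[s_j,s_{j+1})$. At the start of a block the controller has $Z(s_j)$ and $R_j$ with
$$|X(s_j)-Z(s_j)|\le R_j.\tag{10}$$
Within the block it solves $\dot Z=f(Z,U(t-D))$. Thus $X(t)\in\mathcal B(Z(t),E(t))$, where $E(t)=R_je^{L(t-s_j)}$. Let $\hat X(t)$ be the point of this ball nearest to the origin. Then $|\hat X|\le|X|$ and $|\hat X-X|\le2E$. Apply
$$U(t)=\kappa\big(\Psi(\hat X(t),u(\cdot,t))\big),\qquad t\ge s_0,\tag{11}$$
where $\Psi(X,u)=p(D)$ is the predictor defined by $p'(x)=f(p(x),u(x))$, $p(0)=X$. Since $s_0>D$, the actuator state in (11) consists of the controller's own past outputs.

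By Gronwall's inequality,
$$|\Psi(X,u)-\Psi(X',u')|\le e^{LD}\big(|X-X'|+L\|u-u'\|_{L^1}\big).\tag{12}$$
Hence (11) is a contraction in $U$ on time intervals shorter than $\min\{D,1/(\kappa_0Le^{LD})\}$. It therefore defines a unique locally bounded input.

**Lemma 5.** *Let Assumptions 1 and 3 hold.*

*(a) There are constants $C_2,\Lambda$ such that, as long as (10) has held at the start of every block,*
$$\|(X(t),u(\cdot,t))\|\le C_2e^{\Lambda(t-s)}\|(X(s),u(\cdot,s))\|,\qquad t\ge s\ge0.$$

*(b) Suppose that (10) always holds and that $E(t)\le C(S_0)e^{-\gamma t}$ for $t\ge s_0$, with $C$ nondecreasing and $\gamma>0$ fixed. Then (9) holds.*

*Proof.* Let $V=|X|+L\int_{t-D}^t|U|$. By (12) and $|\hat X|\le|X|$, we have $|U|\le\kappa_0e^{LD}V$. Hence $\dot V\le L|X|+L|U(t)|\le\Lambda V$ with $\Lambda=L(1+\kappa_0e^{LD})$. These two bounds give (a).

The exact predictor $P(t)=X(t+D)=\Psi(X(t),u(\cdot,t))$ satisfies $\dot P=f(P,\kappa(P)+w)$, where $w=U-\kappa(P)$. By (12),
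$$|w(t)|\le2\kappa_0e^{LD}V(t)\quad(t\ge0),\qquad|w(t)|\le2\kappa_0e^{LD}E(t)\quad(t\ge s_0).\tag{13}$$
So, for all $t\ge0$, $|w(t)|$ is bounded both by $C_3S_0e^{\Lambda t}$ and by $\tilde C(S_0)e^{-\gamma t}$, with $C_3$ constant and $\tilde C$ nondecreasing.

Take the geometric mean of these bounds, with weight $\gamma/(2(\Lambda+\gamma))$ on the first. This gives $|w(t)|\le\alpha(S_0)e^{-\gamma t/2}$ for some $\alpha\in\mathcal K$. The ISS estimate, applied on $[0,t/2]$ and then on $[t/2,t]$, yields a $\mathcal{KL}$ bound for $P$. Combining it with $|U|\le\kappa_0|P|+|w|$, and with (a) on $[0,D]$, proves (9). ∎

**Lemma 6.** *Let $F\in\mathbb R^{n\times n}$ satisfy $\prod_i\max\{1,|\lambda_i(F)|\}<2$. There are $\delta>0$, an integer $\bar k$, and a search strategy with the following property.*

*Let $|e_0|\le1$ and $|e_k-F^ke_0|\le\delta$ for $k\le\bar k$. At step $k=0,1,\dots$ the strategy names a coordinate $i$ and a number $c$. It is told a true statement, either "$(e_k)_i\ge c-\delta$" or "$(e_k)_i\le c+\delta$". At some step $1\le k\le\bar k$, instead of asking, it stops and returns a point within $1/2$ of $e_k$.*

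*Proof.* Choose $\chi$ strictly between the product and $2$. Choose $\delta\le1/4$ so that $\vartheta:=\frac12+12n^{3/2}\delta<1/\chi$. Let
$$Q=\{e:|F^ke|\le\delta\ \text{ for }0\le k\le\bar k\}.$$
Fix a small $\nu>0$. On the real generalized eigenspace of an eigenvalue $\lambda$, we have $|F^ke|\le C_\nu(\max\{1,|\lambda|\}+\nu)^{\bar k}|e|$ for $k\le\bar k$. Hence $\operatorname{vol}Q\ge c_0\chi^{-\bar k}$, with $c_0>0$ independent of $\bar k$. Fix $\bar k$ so large that
$$\operatorname{vol}Q>\vartheta^{\bar k}\operatorname{vol}\mathcal B(0,2).\tag{14}$$

The strategy maintains compact convex sets $W_k\ni e_0$, starting from $W_0=\mathcal B(0,1)$. If $\operatorname{diam}F^kW_k\le1/4$, it stops and returns any point of $F^kW_k$. That point is within $1/4+\delta\le1/2$ of $e_k$.

Otherwise some functional $\ell(e)=(F^ke)_i$ varies by at least $1/(4\sqrt n)$ on $W_k$. The strategy names this $i$, together with the $c$ for which $\{\ell=c\}$ bisects the volume of $S=W_k+Q$. If it is told "$\ge$", it sets $W_{k+1}=W_k\cap\{\ell\ge c-2\delta\}$. This set contains $e_0$, and
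$$W_{k+1}+Q\subset S\cap\{\ell\ge c-3\delta\}.$$
The other answer is symmetric.

A convex body contains the cones from its two extreme points in a direction over its largest section normal to that direction. Its volume is therefore at least the area of that section times the width, divided by $n$. So the slab $\{c-3\delta\le\ell\le c\}$ holds at most a fraction $n\cdot3\delta\cdot4\sqrt n$ of the volume of $S$. It follows that
$$\operatorname{vol}(W_{k+1}+Q)\le\vartheta\operatorname{vol}(W_k+Q).$$
Since $\operatorname{vol}(W_k+Q)\ge\operatorname{vol}Q$ and $W_0+Q\subset\mathcal B(0,2)$, asking $\bar k$ questions would contradict (14). ∎

*Proof of Theorem 3.* Start with $Z(s_0)=0$ and $R_0=R_*$. In block $j$, choose a gap $h'\in\{\tau,h\}$ and run the strategy of Lemma 6 on $e_k=e(kh')$, where
$$e(t)=\frac{X(s_j+t)-Z(s_j+t)}{R_j}.$$

One reading answers one question $(i,c)$. To see this, pick a nonzero $c'$ within $\delta R_j$ of $Z_i+cR_j$ and set $\mu=2|c'|$. For $c'>0$, the $i$th entry of the reading is positive exactly when $X_i\ge c'$. For $c'<0$, it is negative exactly when $X_i\le c'$.

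When the strategy stops at step $k$ with output $\hat e$, set
$$s_{j+1}=s_j+kh',\qquad Z(s_{j+1})=Z(s_{j+1}^-)+R_j\hat e,\qquad R_{j+1}=R_j/2.$$
This preserves (10), provided the hypothesis of Lemma 6 holds. We verify that hypothesis for two kinds of blocks.

A *fast block* uses $F=I$ and $h'=\tau$. Since $|e(t)-e(0)|\le e^{Lt}-1$, it suffices to fix $\tau$ with $e^{L\bar k\tau}-1\le\delta$, where $\delta,\bar k$ are the constants for $F=I$.

A *slow block* uses $F=e^{Ah}$ and $h'=h$. The product in Lemma 6 is then $e^{Hh}<2$, and $\delta,\bar k$ now denote the constants for this $F$. The controller selects a slow block exactly when
$$|Z(s_j)|+R_j+\|u(\cdot,s_j)\|_\infty\le r_*.\tag{15}$$
By Lemma 5(a), $X$, $Z$, and the plant input then remain $O(r_*)$ during the block, for up to $\bar kh$ time units. Since $f$ is $C^1$, we have $\dot e=(A+\tilde A(t))e$ with $|\tilde A(t)|\le\epsilon(r_*)$, where $\epsilon(r_*)\to0$ as $r_*\to0$. Therefore
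$$|e(t)-e^{At}e(0)|\le\epsilon(r_*)\,te^{Lt}.$$
Fix $r_*$ so that the right side is at most $\delta$ for $t\le\bar kh$.

Block lengths are bounded and $R_j=2^{-j}R_*$, so Lemma 5(b) gives (9). In particular, (15) holds for all large $j$, and all late blocks are slow. ∎

*Proof of Proposition 1.* The Lyapunov function of Khalil (2002, Theorem 4.14) gives constants $C,\gamma>0$ such that
$$|P(t)|\le Ce^{-2\gamma(t-s_0)}|P(s_0)|+C\int_{s_0}^te^{-2\gamma(t-s)}|w(s)|\,ds.\tag{16}$$
Take $\tau=h$, and read once at each $s_j=s_0+jh$ with zoom $\bar\mu_j=R_*e^{-\gamma jh}$. Set $Z(s_j)=\bar\mu_jq^N(X(s_j)/\bar\mu_j)$ and $R_j=\sqrt n\,\bar\mu_j/2$. Then (10) holds whenever $|X(s_j)|\le N\bar\mu_j$.

Suppose that (10) has held before $s_j$. By (13), $|w(s)|\le C'R_*e^{-\gamma(s-s_0)}$ on $[s_0,s_j)$. Also $|X|\le e^{LD}R_*$ on $[s_0,s_0+D]$. With (16), these bounds give $|X(s_j)|\le C''\bar\mu_j$, where $C''$ is independent of $j$, $N$, and the initial data. Any $N\ge C''$ closes the induction, and Lemma 5(b) applies. ∎

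**Remark 3.** For plant (4), Theorem 2 gives $r_0\ge c\varepsilon^2$. This order in $\varepsilon$ is sharp for fixed $a$ and $D$.

Indeed, use $Y$ in place of $\hat X$ in (11), from time $0$. Then $|w(t)|\le\kappa_0e^{LD}\varepsilon|X(t)|$. Since $g\le\min\{\xi^2+u^2,\sqrt{\xi^2+u^2}\}$, the nominal loop has an ISS gain of the form $C(s+s^{2/3})$. For small $\varepsilon$ the solutions are therefore bounded, and $\bar r=\limsup|X|$ satisfies $\bar r\le C'(\varepsilon\bar r+(\varepsilon\bar r)^{2/3})$. Hence $\bar r=O(\varepsilon^2)$.

## 5. Extension to Input Quantization

Now let the state be known exactly and let
$$U(t)=\mu(t)\,\bar q\big(\bar U(t)/\mu(t)\big).\tag{17}$$
Here $\bar q$ takes $K<\infty$ values, and $\bar U$ is any command for which $U$ is measurable. The zoom $\mu$ is piecewise constant, with switching times eventually at least $h$ apart. With $r=|X|$ and $w=U(t-D)-X_1$, consider the plant
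$$\dot X=\begin{pmatrix}-X_2\\X_1\end{pmatrix}+\Big(\bar g-\frac{r^4}{1+r^4}\Big)X,\qquad \bar g=\frac{w^2}{1+r^2+w^2}.\tag{18}$$

**Theorem 4.** *Plant (18) is real-analytic and satisfies Assumptions 1 and 3 with $\kappa(X)=X_1$. For all $K$ and $h>0$, there is $r_1>0$ such that $\limsup_{t\to\infty}|X(t)|\ge r_1$ for every $X_0\ne0$, every $D$ and $u_0$, and every input (17).*

*Proof.* The scalar factor in (18) is bounded, and its gradient in $(X,w)$ is $O(1/(1+r))$. This gives Assumption 1. In polar coordinates,
$$\dot\varphi=1,\qquad \frac{d}{dt}\ln r=\bar g-\frac{r^4}{1+r^4}.$$
Thus $\dot r\le-r^5/(2(1+r^4))$ whenever $w^2\le r^4(1+r^2)/(2(1+r^4))$. The last bound is a $\mathcal K_\infty$ function of $r$, so Assumption 3 holds.

We may assume $h\le1$. On an interval of length $h$, the set where $\cos\varphi$ lies within $2c$ of a given number has measure $O(\sqrt c)$, uniformly in the number and the phase. Choose $c\in(0,1)$ so that any $2K$ such sets have total measure at most $h/2$. Put $r_1^2=hc^2/972$.

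Suppose that $r<r_1$ at all large times. Take a late interval $I=[t,t+h)$ and put $R=r(t)>0$. On $I$ the plant input takes at most $2K$ values. Also $r\le3R$ on $I$, so $\int_Ir^4\le81R^4$.

Assume that $\int_I\bar g\le162R^4$. Then $|\ln(r/R)|\le162R^4$ on $I$, and hence $|r-R|\le486R^5\le cR$. On at least half of $I$, the plant input differs from $R\cos\varphi$ by more than $2cR$. There $|w|\ge cR$ and $\bar g\ge c^2R^2/3$. This gives $\int_I\bar g\ge hc^2R^2/6>162R^4$, a contradiction.

Therefore $\ln r(t+h)\ge\ln r(t)+81r(t)^4$ for all large $t$. Iterating makes $r$ unbounded, which contradicts $r<r_1$. ∎

## 6. Conclusions

For globally Lipschitz plants with input delay, nominal exponential stability allows quantizer resolution to be traded for sampling rate. With ISS in its place, this trade fails in the worst case. The critical eventual sampling period of a uniform zoom quantizer is then $(\ln2)/H$, whatever the number of levels and the delay. Stabilization under ISS must also use more about the sensor than its range and error bounds.

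The boundary case $Hh=\ln2$ is not settled here. Theorems 1 and 4 concern finite-valued quantizers, and do not cover the Lipschitz approximations that [KB] uses for well-posedness. The design of Theorem 3 establishes sharpness, but it relies on an exact model, exact thresholds, and possibly faster sampling during a finite transient.

## References

Bowen, R. (1971). Entropy for group endomorphisms and homogeneous spaces. *Trans. Amer. Math. Soc.*, 153.

Brockett, R.W. and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45.

Colonius, F. and Kawan, C. (2009). Invariance entropy for control systems. *SIAM J. Control Optim.*, 48.

Delchamps, D.F. (1989). Extracting state information from a quantized output record. *Systems Control Lett.*, 13.

De Persis, C. (2007). Minimal data rate stabilization of nonlinear systems over networks with large delays. arXiv:0706.2631.

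De Persis, C. and Isidori, A. (2004). Stabilizability by state feedback implies stabilizability by encoded state feedback. *Systems Control Lett.*, 53.

Freeman, R.A. (1995). Global internal stabilizability does not imply global external stabilizability for small sensor disturbances. *IEEE Trans. Automat. Control*, 40.

Kameneva, T. and Nešić, D. (2010). Robustness of nonlinear control systems with quantized feedback. *Nonlinear Anal. Hybrid Syst.*, 4.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd edition. Prentice Hall.

Koudohode, F. and Bekiaris-Liberis, N. (2024). Simultaneous compensation of input delay and state/input quantization for linear systems via switched predictor feedback. arXiv:2404.11194.

[KB] Koudohode, F. and Bekiaris-Liberis, N. (2025). Predictor-feedback stabilization of globally Lipschitz nonlinear systems with state/input quantization. arXiv preprint, January 2025.

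Krstic, M. (2010). Input delay compensation for forward complete and strict-feedforward nonlinear systems. *IEEE Trans. Automat. Control*, 55.

Liberzon, D. (2003). Hybrid feedback stabilization of systems with quantized signals. *Automatica*, 39.

Liberzon, D. and Hespanha, J.P. (2005). Stabilization of nonlinear systems with limited information feedback. *IEEE Trans. Automat. Control*, 50.

Liu, A., Paes Leme, R., and Schneider, J. (2020). Optimal contextual pricing and extensions. arXiv:2003.01703.

Nair, G.N., Evans, R.J., Mareels, I.M.Y., and Moran, W. (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control*, 49.

Tatikonda, S. and Mitter, S. (2004). Control under communication constraints. *IEEE Trans. Automat. Control*, 49.

Zhou, Y., Polyakov, A., Zheng, G., and Nagahara, M. (2026). Discrete homogeneity and quantizer design for nonlinear homogeneous control systems. arXiv:2601.05526.
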